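# One Model Is Not Enough: On the Limits of Self-Aligned Model Interpretation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation is socially aligned when out-of-distribution (OOD) inputs play no part in it. Amir, Bassan and Katz showed that expressive model classes are *self-aligned*: a classifier and an OOD detector can be merged into a model whose ordinary explanations are the aligned ones. Their merged model depends on the label being explained. We determine what is lost when one model must serve both labels. Suppose that there are $n$ features, and that every in-distribution input has an aligned sufficient reason of size $k$. We prove three results.

(i) For multi-bit features, the number of features that one model can be guaranteed to omit from its explanations is exactly a tournament-type parameter, which is asymptotic to $n/2^k$. For $k=\lfloor\log_2 n\rfloor+1$, we give an explicit context on which every correct model, of any type and size, has an in-distribution input whose only sufficient reason is the entire input.

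(ii) If an $\varepsilon$ fraction of the inputs may be given up, the answer becomes $(n/k)\,2^{-\Theta(\sqrt{\log(1/\varepsilon)})}$.

(iii) Single-bit features behave differently. There, one model can omit $\Omega(n)$ features on 99% of the inputs, even for $k=n/2$.

All bounds are unconditional.

## 1 Introduction

A sufficient reason explains a prediction by naming features whose values force it. The definition quantifies over all values of the other features, including combinations that never occur. As a result, a sufficient reason can be long merely because it must exclude inputs that nobody cares about. This is an instance of the OOD problem of explainability [10]. Its formal remedy is to quantify only over inputs accepted by an OOD detector [6, 9, 16].

Amir, Bassan and Katz [2] showed that this remedy can make explanations much harder to compute. They then asked when the detector can be absorbed into the classifier, so that one model performs both prediction and alignment. Their Theorem 4 shows that every class efficiently closed under $\wedge$ and $\rightarrow$, such as neural networks, is *self-aligned*. They also show that Perceptrons are not, unless P = NP. This suggests that absorbing a detector is a matter of expressive power.

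**The Single-Model Requirement.** In the definition of [2], the merged model is chosen after the input $x$. For a classifier $f$ and a detector $\pi$, it is $\pi\rightarrow f$ when $f(x)=1$, and $\pi\wedge f$ when $f(x)=0$. The construction therefore yields two models. A deployed model, however, is fixed before its input arrives. It must give each OOD input one label, and a label that shortens explanations for one class can lengthen them for the other.

We ask how much of self-alignment survives when two models are replaced by one. In the worst case nothing survives, regardless of expressive power.

**A Running Example.** Consider documents described by the presence of $n$ keywords. Half of the keywords indicate class 1, and half indicate class 0. An in-distribution document contains exactly one keyword, which is an aligned sufficient reason of size one.

Take any model that is correct on these documents. It must also label the $n^2/4$ OOD documents that contain one keyword of each kind. Each of them disagrees with one of its two in-distribution neighbors, and every sufficient reason for that neighbor must mention the absence of the other keyword. Hence the model's sufficient reasons have average size at least $n/4$.

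This example still leaves most features out of the explanation. We will see that, with multi-bit features, each additional feature in the aligned reason halves the number that can be left out.

**Paper Structure.** Sec. 2 fixes notation. Sec. 3 defines the problem and gives a general way to build a single model, in which a fixed priority relation between features settles disputes over OOD inputs.

Sec. 4 contains the main result: on an explicit context, every model is essentially no better than a random priority relation. From it we derive the exact worst-case guarantee, its collapse at logarithmic $k$, and the trade-off when some inputs are given up.

Sec. 5 shows that these lower bounds need multi-bit features, by giving better models for single bits. Secs. 6–8 cover related work, conclusions and limitations. The main text contains proof sketches, and the appendix contains complete proofs.

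## 2 Preliminaries

### Domain

The feature space is $\mathbb F=\Sigma^n$ for a finite alphabet $\Sigma$, and $[n]=\{1,\dots,n\}$. The case $\Sigma=\{0,1\}$ is the main setting of [2]. The case $\Sigma=\{0,1\}^b$ covers the discrete domains and grouped features, such as super-pixels, proposed in its appendix. The *$j$-line* through $x$ is the set of inputs that agree with $x$ outside feature $j$. Logarithms written $\log$ are binary.

### Explainability Queries

Let $g:\mathbb F\to\{0,1\}$. A set $S\subseteq[n]$ is a *sufficient reason* for $g$ at $x$ if $g(y)=g(x)$ whenever $y_S=x_S$. We use two quantities:

- $\mathrm{free}(g,x)$ is $n$ minus the minimum size of a sufficient reason for $g$ at $x$.
- $\mathrm{inert}(g,x)$ is the number of features $j$ for which $g$ is constant on the $j$-line through $x$.

Clearly $\mathrm{free}(g,x)\le\mathrm{inert}(g,x)$. A feature that is not inert is a *contrastive reason* by itself, since changing it alone can change the prediction.

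A *context indicator* $\pi:\mathbb F\to\{0,1\}$ defines the set $\mathbf C=\pi^{-1}(1)$ of in-distribution inputs. For a classifier $f$ and $x\in\mathbf C$, a set $S$ is an *aligned sufficient reason* if $f(y)=f(x)$ for all $y\in\mathbf C$ with $y_S=x_S$.

### Models

A model is an arbitrary function $g:\mathbb F\to\{0,1\}$. Our lower bounds therefore apply to every architecture and every training method.

## 3 Self-Alignment with a Single Model

### Concise Pairs and Faithful Models

**Definition 1.** A pair $(f,\pi)$ is *$k$-concise* if every $x\in\mathbf C$ has an aligned sufficient reason of size at most $k$. A model $g$ is *faithful* if $g=f$ on $\mathbf C$.

Throughout, $1\le k<n$. For each $x\in\mathbf C$ we fix an aligned sufficient reason $S_x$ of size exactly $k$.

Both models of [2] are faithful, and each omits $n-k$ features on the inputs of its own label. We seek one faithful $g$ with large $\mathrm{free}(g,x)$ on both labels. We never ask it to explain an OOD input.

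### Priority Relations

**Definition 2.** A *priority relation* is a set $R$ of ordered pairs of distinct features. For $S\subseteq[n]$, let

$$N_1^R(S)=\{j\notin S:(i,j)\in R\text{ for all }i\in S\},$$

$$N_0^R(S)=\{i\notin S:(i,j)\notin R\text{ for all }j\in S\}.$$

Define

$$\sigma(n,k)=\max_R\ \min_{\gamma\in\{0,1\},\ |S|=k}\ |N_\gamma^R(S)|.$$

Informally, $(i,j)\in R$ says that evidence for class 1 in feature $i$ overrides evidence for class 0 in feature $j$, and $(i,j)\notin R$ says the reverse. An explanation can omit a feature that is overridden by all of its own evidence.

**Theorem 1.** *For every $k$-concise pair, over any alphabet, and every priority relation $R$, some faithful $g$ satisfies $\mathrm{free}(g,x)\ge|N^R_{f(x)}(S_x)|$ for all $x\in\mathbf C$.*

This construction is crude, since the features it omits depend only on the label and the set $S_x$. We show next that it is nevertheless optimal.

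## 4 The Cost of Using a Single Model

### A Hard Context

Identify $\Sigma=\{0,1\}^b$ with the field of order $2^b$, with addition given by bitwise XOR. Let $\lambda(y)$ be the first $\ell$ bits of $y$, and fix distinct strings $e_0,e_1\in\{0,1\}^\ell$. A set $S$ of $k$ features is a *$\gamma$-witness* of $z$ if

$$\lambda\Big(\prod_{i\in S}z_i\Big)=e_\gamma .$$

**Definition 3.** In the *hard pair*, $\pi(z)=1$ if and only if $z$ has exactly one witness, counting both labels. Also, $f(z)=1$ if and only if $z$ has a 1-witness.

The pair is $k$-concise, because an in-distribution input that agrees with $x$ on its witness has the same label as $x$. Let $\mathbf C_{S,\gamma}$ be the set of inputs whose unique witness is the $\gamma$-witness $S$.

Put $\eta=2^{-11kn}$. Appendix B chooses $\ell$ and $b$, with $b=O(2^kkn)$. Both $f$ and $\pi$ have circuits of size $n^k\,\mathrm{poly}(b)$. Circuits translate into ReLU networks with polynomial overhead [4], so for fixed $k$ the pair consists of two polynomial-size networks.

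**Theorem 2.** *For every model $g$ that is faithful to the hard pair, there is a distribution over priority relations $R$ such that, for all $k$-sets $S$, labels $\gamma$ and numbers $d$,*

$$\Pr_{x\in\mathbf C_{S,\gamma}}[\mathrm{inert}(g,x)\ge d]\ \le\ \Pr_R\big[|N^R_\gamma(S)|\ge d\big]+\eta ,$$

*where $x$ is uniform. For an arbitrary $g$, the same holds with the left-hand event replaced by "$g(x)=\gamma$ and $\mathrm{inert}(g,x)\ge d+k$".*

*Proof sketch.* Fix an input $z$ and vary two features $i$ and $j$. The resulting plane cannot contain both a $j$-line on which $g\equiv1$ and an $i$-line on which $g\equiv0$, since the lines would cross. Thus $g$ induces a priority relation $R_z$ at every input.

Each entry of $R_z$ that involves $i$ is independent of $z_i$. The entries that involve $S$ can therefore be announced by $k$ players, each of whom misses one feature of $S$. A multiparty discrepancy bound shows that these announcements cannot reveal whether $S$ is a witness. So at a uniformly random input, which typically has no witness at all, $R_z$ must already accommodate every possible witness.

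### Explaining Every Input

**Theorem 3.** *Every $k$-concise pair has a faithful model with $\mathrm{free}(g,x)\ge\sigma(n,k)$ for all $x\in\mathbf C$. For the hard pair, every faithful model has an input $x\in\mathbf C$ with $\mathrm{inert}(g,x)\le\sigma(n,k)$. Moreover, with $M=(n-k)/2^k$,*

$$M-\sqrt{2M\ln(4n^k)}\ \le\ \sigma(n,k)\ \le\ n/2^k .$$

The best possible guarantee is thus exactly $\sigma(n,k)$. It equals $(1-o(1))\,n/2^k$ whenever $k\le\log n-2\log\log n-\omega(1)$. Shortly above that range, it is zero.

**Corollary 1.** *Let $n\ge3$ and $k=\lfloor\log n\rfloor+1$. There is an explicit $k$-concise pair, with $O(n^2\log n)$ bits per feature, for which every faithful model has an in-distribution input whose only sufficient reason is $[n]$.*

At that input, every single feature is a contrastive reason for the model. For all but $k$ features, every counterfactual that shows this is OOD.

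The lower bounds of Theorem 3 and Corollary 1 also hold for real features. Compose the pair with any map from $\mathbb R$ onto $\Sigma$, and restrict $g$ to one representative of each value. In the other direction, short features suffice when $k$ is fixed.

**Proposition 1.** *Fix $k$ and $\tau>0$. For large $n$, there is a $k$-concise pair with $O(\log n)$ bits per feature for which every faithful model has an input $x\in\mathbf C$ with $\mathrm{inert}(g,x)\le(2^{-k}+\tau)n$.*

### Explaining Most Inputs

The inputs found by Theorem 3 may be rare, so we next allow the model to give up on some. Let $\mu^*$ be the distribution that picks $(S,\gamma)$ uniformly and then picks $x$ uniformly from $\mathbf C_{S,\gamma}$.

**Theorem 4.**

*(a) Fix integers $k,r\ge1$ and let $n$ be sufficiently large. For every $k$-concise pair and every distribution $\mu$ on $\mathbf C$, some faithful $g$ satisfies*

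$$\Pr_{x\sim\mu}\Big[\mathrm{free}(g,x)<\frac{4^{-r}}2\cdot\frac nk\Big]\le2^{-r^2}.$$

*(b) For the hard pair, every faithful $g$ and every integer $1\le r\le k$ satisfy*

$$\Pr_{x\sim\mu^*}\Big[\mathrm{free}(g,x)\le9r\Big(\frac23\Big)^r\frac nk\Big]\ge2^{-10r^2}.$$

*(c) For the hard pair, every $g$, faithful or not, and every $d>0$ satisfy*

$$\Pr_{x\sim\mu^*}\big[g(x)=f(x)\text{ and }\mathrm{free}(g,x)\ge d+k\big]\le\frac1{2(1-e^{-kd/n})}+\eta .$$

Let $2^{-k^2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant, and let $n$ be large. By (a) and (b), the best guarantee outside an $\varepsilon$ fraction of the inputs is

$$\frac nk\cdot2^{-\Theta(\sqrt{\log(1/\varepsilon)})}.$$

Part (c) shows that sacrificing accuracy does not help. For $d\gg n/k$, no model is both correct and that concise on noticeably more than half of the inputs. A constant classifier already achieves one half.

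## 5 Single-Bit Features

With single bits, one model can still be forced to mention almost half of the features on average.

**Proposition 2.** *For even $n$, there is a $k$-concise pair on $\{0,1\}^n$ for which every faithful $g$ satisfies*

$$\mathbb E_{x\in\mathbf C}\,\mathrm{free}(g,x)\le k+\frac n2\Big(1+\frac1{\sqrt{k+1}}\Big).$$

However, the factor $1/k$ of Theorem 4 disappears.

**Theorem 5.** *Fix $0<\varepsilon<1$ and let $n$ be sufficiently large. For every $k$-concise pair on $\{0,1\}^n$ with $k\le n/2$, and every distribution $\mu$ on $\mathbf C$, some faithful $g$ satisfies*

$$\Pr_{x\sim\mu}\Big[\mathrm{free}(g,x)\ge\frac{\varepsilon n}{300\ln(8/\varepsilon)}\Big]\ge1-\varepsilon .$$

*Proof sketch.* Label OOD inputs by their nearest neighbor among random centers of the two classes. Hamming spheres of small linear radius grow quickly, so a typical input is at exactly the same distance from both classes. Flipping bits toward a nearest center of the desired class, and toward no nearest center of the other, breaks the tie in the desired direction. There are linearly many such bits.

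The collapse of Corollary 1 also fails for single bits.

**Proposition 3.** *Every $k$-concise pair on $\{0,1\}^n$ has a faithful model with $\mathrm{free}(g,x)\ge\sqrt{n/8}-k$ for all $x\in\mathbf C$.*

**Table 1.** The number of features that can be guaranteed to be omitted, for $n$ large in terms of $k$. Implied constants are absolute.

| | Every input | 99% of inputs |
|---|---|---|
| One model per label [2, 9] | $n-k$ | $n-k$ |
| One model, multi-bit features | $(1-o(1))\,n/2^k$ | $\Theta(n/k)$ |
| One model, single-bit features | at least $(1-o(1))\,n/2^k$; optimum open | $\Theta(n)$ |

## 6 Related Work

Gorji and Rubin [9] treat a constrained classifier as a partial function. They observe that the aligned reasons of positive inputs are the ordinary reasons of $\pi\rightarrow f$, and that ignoring constraints can greatly lengthen the reasons of a *given* classifier. Yu et al. [16] compute explanations under constraints, and Cooper and Amgoud [6] study their complexity. Amir et al. [2] introduce self-alignment, and their negative result concerns Perceptrons and assumes P ≠ NP. Our lower bounds hold for all models at once. They consequently also limit methods that retrain a model on OOD inputs, such as counterfactual training [10], when those methods are judged by exact sufficient reasons.

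In query complexity, aligned sufficient reasons are certificates of a partial function. Our running example is the "Greater than Half" function, which is known to separate two notions of certificate by a linear factor [5]. Huffstutler et al. [12] study the minimum complexity of a total extension of a partial function. Their measures charge for all inputs of the extension, whereas ours charges only for inputs in the original domain. We know of no earlier bounds on the optimal extension of the kind given in Theorems 2–5.

Several of our tools are classical. The parameter $\sigma$ is a bipartite variant of Schütte's tournament problem, and our estimates for it adapt the halving and random-tournament arguments of Erdős [7] and Erdős and Moser [8]. The discrepancy method is due to Babai, Nisan and Szegedy [3]; see also Raz [14]. The random centers of Theorem 5 are in the spirit of constructions of functions with large boundaries by Talagrand [15] and Kane [13]. Proposition 3 uses the iterated function of Ambainis [1]. The main new step is Theorem 2, which reduces arbitrary models to priority relations.

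## 7 Conclusion

The two models behind self-alignment cannot be reduced to one. Two models preserve aligned reasons of size $k$. One model can be forced to mention all but $n/2^k$ features, and this bound is asymptotically optimal. For logarithmic $k$, it can be forced to mention every feature. The obstruction is that each OOD input must receive a label, so added capacity does not remove it. To avoid it, one must keep the detector, keep one model per label, or allow an "OOD" output that explanations may disregard.

## 8 Limitations and Future Work

We have not determined the worst-case guarantee for single-bit features. The proof of Proposition 3 exposes a question that any strong lower bound must settle. Is there a function on $\{0,1\}^n$ such that every input lies in a subcube of dimension $\Omega(n)$ whose other points all have the opposite value? If so, one model can always omit $\Omega(n)-k$ single-bit features.

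Our positive results are existence statements, and the models may have exponential size. Our hard contexts are algebraic, and the circuits we give for Corollary 1 have quasi-polynomial size. It would be useful to identify natural conditions on a context under which one model suffices.

# Appendix

Appendix A treats priority relations, and Appendix B analyzes the hard pair. Appendix C proves the results of Secs. 3 and 4. Appendix D proves those of Sec. 5.

## A Properties of Priority Relations

We drop the superscript $R$. Two facts follow directly from Definition 2.

**(F1)** $N_\gamma(S)=\bigcap_{i\in S}N_\gamma(\{i\})$. In particular, $N_\gamma(S)$ shrinks as $S$ grows.

**(F2)** For any $S$ and $T$, at least one of $T\cap N_1(S)$ and $S\cap N_0(T)$ is empty. Indeed, $j$ in the first set and $i$ in the second would give both $(i,j)\in R$ and $(i,j)\notin R$.

**Lemma 1.** *With $M=(n-k)/2^k$, we have $M-\sqrt{2M\ln(4n^k)}\le\sigma(n,k)\le n/2^k$.*

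*Proof.* For the lower bound, put each ordered pair in $R$ independently with probability $1/2$. For a $k$-set $S$, the size $|N_\gamma(S)|$ is binomial with mean $M$. By the Chernoff bound, it is below $M-\sqrt{2M\ln(4n^k)}$ with probability at most $1/(4n^k)$. There are at most $2n^k$ pairs $(S,\gamma)$, so some $R$ avoids all these events.

For the upper bound, fix $R$ and start with $S=T=\emptyset$. Write $A=N_0(T)$ and $B=N_1(S)$. Suppose both are nonempty, and choose $(i,j)\in A\times B$ uniformly. By (F2), one of the events $j\in N_1(\{i\})$ and $i\in N_0(\{j\})$ has probability at most $1/2$. So we can either add a feature to $S$ that at least halves $B$, or add a feature to $T$ that at least halves $A$.

Repeat until one of $A,B$ is empty or has been halved $k$ times. That set has size at most $n/2^k$. By (F1), we may pad the corresponding $S$ or $T$ to size $k$. ∎

**Lemma 2.** *Fix $R$, and choose a $k$-set $S$ and a label $\gamma$ uniformly.*

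*(a) For $d>0$,* $\ \Pr[|N_\gamma(S)|\ge d]\le1/\big(2(1-e^{-kd/n})\big)$.

*(b) For every integer $1\le r\le k$,* $\ \Pr[|N_\gamma(S)|\le9r(2/3)^rn/k]\ge2^{-8r^2-1}$.

*Proof.* (a) Let $p_\gamma=\Pr_S[|N_\gamma(S)|\ge d]$. A uniform $k$-set meets a fixed set of size at least $d$ with probability at least $1-e^{-kd/n}$. Applying (F2) to independent uniform $S$ and $T$ gives $(p_0+p_1)(1-e^{-kd/n})\le1$.

(b) Put $m=\lfloor k/r\rfloor\ge k/(2r)$ and

$$\delta=\frac3m\Big(\frac23\Big)^{r-1}\le\frac{9r}k\Big(\frac23\Big)^r.$$

A *batch* consists of $m$ independent uniform features. We build $S$ and $T$ from the empty set by adding batches. Let $\alpha$ and $\beta$ be the current densities in $[n]$ of $A=N_0(T)$ and $B=N_1(S)$.

*Claim.* If $\alpha,\beta>\delta$, then at least one of the following holds.

- With probability at least $(2/3)^r/8$, adding a batch to $S$ lowers $\beta$ to at most $\min(2\beta/3,\,3/m)$.
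- With probability at least $(2/3)^r/8$, adding a batch to $T$ lowers $\alpha$ to at most $\min(2\alpha/3,\,3/m)$.

To prove the claim, let $a=\max(1,\lfloor m\alpha\rfloor)$ and $c=\max(1,\lfloor m\beta\rfloor)$. Let $S'$ consist of $a$ uniform samples from $A$, and $T'$ of $c$ uniform samples from $B$, all independent. By (F2) and symmetry, we may assume that $T'$ meets $N_1(S')$ with probability at most $1/2$.

Writing $\rho=|B\cap N_1(S')|/|B|$, this says $\mathbb E[1-(1-\rho)^c]\le1/2$. By Markov's inequality, $(1-\rho)^c\ge1/3$ with probability at least $1/4$. In that case $\rho\le2/3$ and $\rho c\le\ln3$. Since $c\ge m\beta/2$, we get $\rho\beta\le\min(2\beta/3,\,3/m)$.

A batch has at least $a$ entries in $A$ with probability at least $\frac12\min(1,m\alpha)$. For $m\alpha\ge1$, this holds because a binomial variable is at least the floor of its mean with probability at least $1/2$. For $m\alpha<1$, it follows from $1-e^{-m\alpha}\ge m\alpha/2$.

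Given that there are $a$ such entries, the first $a$ of them are distributed as $S'$. The other entries only shrink $B$. Finally, $\alpha>\delta$ gives $\min(1,m\alpha)\ge(2/3)^r$. This proves the claim.

Now repeatedly add a batch on the side given by the claim, stopping when $\min(\alpha,\beta)\le\delta$ or when a step fails. After $r$ successful steps on one side, the corresponding density is at most $\delta$. Each side therefore uses at most $r$ batches, and we reach density at most $\delta$ with probability at least

$$\big((2/3)^r/8\big)^{2r}\ge2^{-8r^2}.$$

We may draw all $r$ batches of each side in advance. They contain at most $k$ features, and adding uniformly random further features extends them to a uniform $k$-set. By (F1), uniform $k$-sets $S$ and $T$ thus satisfy

$$\Pr[|N_1(S)|\le\delta n]+\Pr[|N_0(T)|\le\delta n]\ge2^{-8r^2}.$$

Averaging over the label proves (b). ∎

## B Properties of the Hard Pair

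Given a message length $m\ge1$ and an error $\eta\in(0,1)$, set

$$\theta=\eta/8,\qquad \ell=\lceil\log(4n^k/\theta)\rceil,\qquad b=\big\lceil\log k+2^k\big(km+\ell+\log(1/\theta)\big)\big\rceil .$$

Except in Proposition 1, we take $m=n$ and $\eta=2^{-11kn}$. This gives $b=O(2^kkn)$.

We use the following standard inequality [3, 14], which follows from $k$ applications of Cauchy–Schwarz. Let $\varphi:\Sigma^k\to\{-1,1\}$, and for each $i$ let $u_i:\Sigma^k\to\{0,1\}$ be independent of coordinate $i$. Then, with all variables uniform and independent,

$$\Big|\mathbb E_z\,\varphi(z)\prod_{i=1}^k u_i(z)\Big|^{2^k}\le\ \mathbb E_{z^0,z^1}\prod_{\omega\in\{0,1\}^k}\varphi(z_1^{\omega_1},\dots,z_k^{\omega_k}).\tag{1}$$

**Lemma 3.** *Fix a $k$-set $S$ and a label $\gamma$. For each $i\in S$, let $M_i:\mathbb F\to\{0,1\}^m$ be independent of feature $i$. Then $\mathbf C_{S,\gamma}$ is nonempty, and every event $E$ determined by $(M_i)_{i\in S}$ satisfies*

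$$\Big|\Pr_{x\in\mathbf C_{S,\gamma}}[E]-\Pr_{z\in\mathbb F}[E]\Big|\le\eta/2 .$$

*Proof.* Probabilities below are over uniform $z\in\mathbb F$. Call $Z\subseteq\mathbb F$ an *$S$-cylinder intersection* if $Z=\bigcap_{i\in S}Z_i$, where membership in $Z_i$ is independent of feature $i$. These sets are closed under intersection. Put $p=2^{-\ell}$ and $\Delta=(k2^{-b})^{1/2^k}$. The choice of $b$ gives $2^{km}\Delta\le\theta p$.

For nonzero $a\in\{0,1\}^\ell$, the map $\chi_a(y)=(-1)^{a\cdot\lambda(y)}$ is a nontrivial additive character of the field. For $\varphi=\chi_a(z_1\cdots z_k)$, the right side of (1) equals

$$\mathbb E\,\chi_a\Big(\prod_{i=1}^k(z_i^0+z_i^1)\Big)=\Pr_y[y_1\cdots y_{k-1}=0]\le k2^{-b}.$$

Fixing the features outside $S$ and then averaging over them, we obtain

$$\Big|\mathbb E\Big[\chi_a\Big(\prod_{i\in S}z_i\Big)\mathbf 1_Z(z)\Big]\Big|\le\Delta$$

for every $S$-cylinder intersection $Z$.

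Let $W$ be the event that $S$ is a $\gamma$-witness. Its indicator is $p\sum_a(-1)^{a\cdot e_\gamma}\chi_a(\prod_{i\in S}z_i)$, and the term $a=0$ contributes $p$. Hence

$$\big|\Pr[W\cap Z]-p\Pr[Z]\big|\le\Delta.\tag{2}$$

In particular $\Pr[W]\le2p$, and the same bound holds for every set and label.

Let $G$ be the event that no $k$-set other than $S$ is a witness. Then $\Pr[G]\ge1-4n^kp\ge1-\theta$, and $\mathbf C_{S,\gamma}=W\cap G$. Every $k$-set other than $S$ misses a feature of $S$, so $G$ is an $S$-cylinder intersection. By (2),

$$\Pr[\mathbf C_{S,\gamma}]\ge p(1-2\theta)>0.$$

The event $E\cap G$ is a disjoint union of at most $2^{km}$ $S$-cylinder intersections, one for each value of $(M_i)_{i\in S}$. Summing (2) over them gives $\Pr[E\cap\mathbf C_{S,\gamma}]\le p(\Pr[E]+\theta)$. Since $\theta\le1/8$,

$$\Pr[E\mid\mathbf C_{S,\gamma}]\le\frac{\Pr[E]+\theta}{1-2\theta}\le\Pr[E]+4\theta=\Pr[E]+\eta/2 .$$

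Applying this to the complement of $E$ gives the other direction. ∎

## C Main Theorem Proofs

**Proof of Theorem 1.** For $x\in\mathbf C$, let $Q_x$ be the set of inputs that agree with $x$ outside $N_{f(x)}(S_x)$. Suppose that $f(x)=1$, $f(y)=0$ and $z\in Q_x\cap Q_y$.

Since $S_x$ is an aligned sufficient reason, some $i\in S_x$ has $x_i\ne y_i$. As $i\notin N_1(S_x)$, we have $z_i=x_i\ne y_i$, and so $i\in N_0(S_y)$. Symmetrically, some $j\in S_y$ lies in $N_1(S_x)$. This contradicts (F2).

Let $g$ be the indicator of the union of the sets $Q_x$ with $f(x)=1$. Then $g\equiv f(x)$ on $Q_x$ for every $x\in\mathbf C$, as required. ∎

**Proof of Theorem 2.** For $z\in\mathbb F$, let $A_i^\gamma(z)$ be the set of features $j$ with the following property: for some $z'$ on the $i$-line through $z$, we have $g\equiv\gamma$ on the $j$-line through $z'$. This set is independent of $z_i$ and is described by $n$ bits.

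For $i\ne j$, we cannot have both $j\in A_i^1(z)$ and $i\in A_j^0(z)$. Suppose that $z'$ and $z''$ showed these two memberships. Replace $z_i$ by $z'_i$ and $z_j$ by $z''_j$. The resulting input lies on both lines, so it would have both labels.

Define

$$R_z=\{(i,j):i\ne j,\ j\in A_i^1(z)\},\qquad I_{S,\gamma}(z)=\bigcap_{i\in S}A_i^\gamma(z).$$

Then

$$I_{S,\gamma}(z)\setminus S\ \subseteq\ N_\gamma^{R_z}(S).\tag{3}$$

For $\gamma=1$ this is the definition of $R_z$, and for $\gamma=0$ it follows from the previous paragraph. The required distribution is that of $R_z$ for uniform $z\in\mathbb F$. It does not depend on $S$, $\gamma$ or $d$.

If $g(x)=\gamma$, then every inert feature at $x$ lies in $I_{S,\gamma}(x)$, as we may take $z'=x$. Lemma 3, with $M_i=A_i^\gamma$, gives for every $t$

$$\Pr_{x\in\mathbf C_{S,\gamma}}[g(x)=\gamma\text{ and }\mathrm{inert}(g,x)\ge t]\le\Pr_z[|I_{S,\gamma}(z)|\ge t]+\eta/2.\tag{4}$$

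Taking $t=d+k$ and using (3) proves the statement for arbitrary $g$.

Now let $g$ be faithful. Let $D$ be the event that $i\in A_i^\gamma(z)$ for some $i\in S$. This event implies $g(z)=\gamma$, so it never occurs on $\mathbf C_{S,1-\gamma}$. Lemma 3, applied to the label $1-\gamma$ and the same maps $M_i$, gives $\Pr_z[D]\le\eta/2$.

Outside $D$, the set $I_{S,\gamma}(z)$ is disjoint from $S$. By (3), it is then contained in $N_\gamma^{R_z}(S)$. Taking $t=d$ in (4) completes the proof. ∎

**Proof of Theorem 3 and Corollary 1.** The first assertion is Theorem 1 for an optimal $R$, and the estimates are Lemma 1.

For the second assertion, every $R$ has a pair $(S,\gamma)$ with $|N^R_\gamma(S)|\le\sigma(n,k)$. Under the distribution of Theorem 2, some fixed pair therefore has this property with probability at least $1/(2n^k)>\eta$. For that pair, Theorem 2 gives

$$\Pr_{x\in\mathbf C_{S,\gamma}}[\mathrm{inert}(g,x)\ge\sigma(n,k)+1]<1.$$

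If $k=\lfloor\log n\rfloor+1$, then $n<2^k\le2n$. Thus $\sigma(n,k)=0$ and $b=O(n^2\log n)$. ∎

**Proof of Proposition 1.** Use the hard pair with $\eta=1/(8n^k)$ and $m=\lceil\frac9{2\tau^2}\ln(16n^k)\rceil$. Then $b=O(\log n)$. Suppose that a faithful $g$ has $\mathrm{inert}(g,x)>(2^{-k}+\tau)n$ throughout $\mathbf C$.

By (3) and Lemma 1, for large $n$ some pair $(S,\gamma)$ satisfies

$$|I_{S,\gamma}(z)|\le n/2^k+k\le(2^{-k}+\tau/3)n$$

for at least a $1/(2n^k)$ fraction of all $z\in\mathbb F$. In contrast, $|I_{S,\gamma}(x)|>(2^{-k}+\tau)n$ for every $x\in\mathbf C_{S,\gamma}$.

Draw a list $J$ of $m$ independent uniform features. Let $E_J$ be the event that at most a $2^{-k}+2\tau/3$ fraction of $J$ lies in $I_{S,\gamma}(z)$. For fixed $J$, this event is determined by $m$ bits of each $A_i^\gamma(z)$ with $i\in S$.

By Hoeffding's inequality [11], a sampling error of $\tau/3$ in a given direction has probability at most $1/(16n^k)$. On average over $J$, the event $E_J$ thus has probability at least $1/(4n^k)$ on $\mathbb F$, and at most $1/(16n^k)$ on $\mathbf C_{S,\gamma}$. For some $J$ the difference exceeds $\eta/2$, contradicting Lemma 3. ∎

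**Proof of Theorem 4.** (a) Choose a uniform set $U$ of $u=\lfloor n/(k2^r)\rfloor$ features. Inside $U$, use a relation attaining $\sigma(u,r)$. For $i\notin U$ and $j\in U$, put $(i,j)\in R$ and $(j,i)\notin R$. Set the remaining pairs arbitrarily.

Features of $S$ outside $U$ then remove nothing from $N_\gamma(S)\cap U$. If $|S\cap U|\le r$, then (F1) and Lemma 1 give, for large $n$,

$$|N_\gamma(S)|\ge\sigma(u,r)\ge\frac n{2k4^r}.$$

For each fixed $x$,

$$\Pr_U[|S_x\cap U|>r]\le(ku/n)^{r+1}\le2^{-r^2}.$$

So for some $U$, the inputs with $|S_x\cap U|>r$ have $\mu$-measure at most $2^{-r^2}$. Apply Theorem 1 to the corresponding relation.

(b) Average Theorem 2 over $(S,\gamma)$ and apply Lemma 2(b) to each $R$. The probability in question is at least $2^{-8r^2-1}-\eta\ge2^{-10r^2}$.

(c) Average the last assertion of Theorem 2 over $(S,\gamma)$ and apply Lemma 2(a) to each $R$. ∎

## D Proofs for Single-Bit Features

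**Proof of Proposition 2.** Let $\mathbf C$ consist of the inputs with exactly $k$ ones. Let $f$ be the parity of the first $n/2$ features. The ones of $x$ determine $x$ within $\mathbf C$, so the pair is $k$-concise.

Choose $x\in\mathbf C$ uniformly and flip a uniform zero, obtaining $z$. Then $z$ is uniform among the inputs with $k+1$ ones, and $x$ is a uniform lower neighbor of $z$. Suppose that $z$ has $a$ ones in the first half. Then $a$ of its lower neighbors have one label, and $k+1-a$ have the other.

The variable $a$ has mean $(k+1)/2$ and variance at most $(k+1)/4$. Hence

$$\Pr[g(z)=g(x)]\le\frac12+\frac{\mathbb E\,|a-(k+1)/2|}{k+1}\le\frac12+\frac1{2\sqrt{k+1}} .$$

This bounds the expected fraction of zeros of $x$ that are inert. The ones contribute at most $k$ further inert features. ∎

**Proof of Theorem 5.** Put $L=\ln(8/\varepsilon)$, $r=\lfloor\varepsilon n/(32L)\rfloor$ and $p=L/\binom nr$. For each label $\gamma$, make each point of the cube a *$\gamma$-center* with probability $p$, with all choices independent.

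Let $g=f$ on $\mathbf C$. Outside $\mathbf C$, let $g(z)=1$ exactly when some 1-center is strictly closer to $z$, in Hamming distance, than every 0-center.

Fix $x\in\mathbf C$ and let $\gamma=f(x)$. Call the $(1-\gamma)$-centers *rivals*. We exclude three events.

1. No $\gamma$-center is at distance exactly $r$ from $x$. This has probability at most $e^{-L}=\varepsilon/8$.
2. Some rival is at distance less than $r$. This has probability at most $p\sum_{i<r}\binom ni\le Lr/(n-2r+1)\le\varepsilon/16$.
3. More than $n/(4r)$ rivals are at distance exactly $r$. By Markov's inequality, this has probability at most $4rL/n\le\varepsilon/8$.

Let $B$ consist of $S_x$ and all features on which $x$ differs from some rival at distance $r$. Then $|B|\le k+n/4\le3n/4$.

Choose a uniform $\gamma$-center $c$ at distance $r$ from $x$, and let $D$ be the set on which they differ. By symmetry, $D$ is a uniform $r$-set, and it is independent of the rivals. Hoeffding's inequality for sampling without replacement [11] shows that $F=D\setminus B$ has size at least $r/8$, except with probability $e^{-r/32}$. For large $n$, this probability is at most $\varepsilon/8$.

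Let $z$ be obtained from $x$ by flipping any $t$ features of $F$. If $z\in\mathbf C$, then $g(z)=\gamma$, because $z$ agrees with $x$ on $S_x$. Otherwise, we compare distances:

- The center $c$ is at distance $r-t$ from $z$.
- A rival at distance $r$ from $x$ is at distance $r+t$ from $z$. Here $t\ge1$, since $z\notin\mathbf C$.
- Every other rival is at distance at least $r+1-t$ from $z$.

So again $g(z)=\gamma$.

Thus each $x\in\mathbf C$ has $\mathrm{free}(g,x)\ge r/8\ge\varepsilon n/(300L)$ with probability at least $1-\varepsilon$. Averaging over $\mu$ yields a single choice of centers with the required property. ∎

**Proof of Proposition 3.** Call $F$ *isolating* for a function $h$ at $x$ if flipping any nonempty subset of $F$ changes the value of $h$. Consider the following form of Ambainis's function [1]:

$$h_1(x)=(x_1\oplus x_2)(x_3\oplus x_4)\oplus x_1\oplus x_3 .$$

At every input, exactly one of $x_1,x_2$ changes the value when flipped, and so does exactly one of $x_3,x_4$. Flipping both changes the value by $1\oplus1\oplus1=1$, where the last term comes from the product. Hence every input has an isolating set of size two.

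Let $h_0$ be the identity on one bit, and let $h_t$ apply $h_1$ to four disjoint copies of $h_{t-1}$. Take an isolating pair for the outer function, and unite isolating sets of the two corresponding copies. By induction, $h_t$ has an isolating set of size $2^t$ at every input.

Choose the largest $t$ with $2\cdot4^t\le n$, so that $2^t>\sqrt{n/8}$. Let $h$ apply $h_t$ to the first $4^t$ features. Put $g=f$ on $\mathbf C$ and $g=h$ elsewhere.

Fix $x\in\mathbf C$. If $h(x)=f(x)$, let $F$ be the set of features that $h$ ignores. Otherwise, let $F$ be an isolating set of size $2^t$. In both cases $|F|\ge2^t$, and flipping any nonempty subset of $F$ gives an input $z$ with $h(z)=f(x)$.

If the flipped set also avoids $S_x$ and $z\in\mathbf C$, then $f(z)=f(x)$. Therefore $g$ is constant on the subcube through $x$ with free set $F\setminus S_x$, and $\mathrm{free}(g,x)\ge2^t-k$. ∎
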